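# Parasitic Roots and the Loss of Superlinear Convergence in Scaled Multi-Step BFGS Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-step BFGS methods of Ford and Moghrabi replace the secant equation by a more accurate one. We determine their rates of convergence on strictly convex quadratics, with or without one-sided self-scaling. If unit steps are eventually taken and the run does not terminate, the quotient of successive errors has a limit. For a formula with fixed coefficients, this limit is zero or the modulus of a real parasitic root. For the two-step method F2, it is zero or $1/\sqrt2$. Nonzero limits occur: F2, with only the curvature safeguard, can converge merely linearly in two variables while every unit step satisfies the usual strong Wolfe conditions. The unit-spaced $m$-step method with unit steps is superlinear on all strictly convex quadratics, from all starting values, if and only if $m$ is odd. Finally, we prove an order barrier. With unit steps and only a positivity safeguard, every second-order accurate formula with fixed coefficients converges merely linearly on some smooth uniformly convex function, from suitable starting values.

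**Mathematics Subject Classification.** 90C53, 65K05.

**Keywords.** Multi-step quasi-Newton methods, BFGS method, self-scaling, superlinear convergence, parasitic roots.

## 1. Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ is twice continuously differentiable and uniformly convex. Let $x^*$ be the minimizer, $G=\nabla^2f(x^*)$ and $g_k=\nabla f(x_k)$. A quasi-Newton method computes

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k.\tag{1.1}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma_0g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma_1|g_k^Ts_k|,\tag{1.2}$$

where $0<\sigma_0<\frac12<\sigma_1<1$, and $\alpha_k=1$ is tried first. The BFGS update imposes $B_{k+1}s_k=y_k$. If the Hessian is Lipschitz continuous, BFGS converges superlinearly from every starting point and every positive definite $B_0$ [4,7,19], and explicit rates are known [12].

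Ford and Moghrabi [8,9] proposed to interpolate several iterates and gradients. This gives a condition $B_{k+1}r_k=w_k$ that approximates the Newton equation to higher order. They later alternated two-step and single-step updates [10]. Biglari, Ebadian and Foroutan [3] combined the alternating method with a scaling of Al-Baali [2], and stated global and superlinear convergence theorems for it. Behind this work lies the question of whether the multi-step condition itself preserves superlinear convergence.

We show that it does not, and we identify the rates that take its place. The update learns the Hessian along $r_k$, which is a filtered combination of steps. An error component that the filter annihilates need never be corrected. The main results are as follows.

* On quadratics, when unit steps are eventually taken, the error quotient tends to zero or to one of finitely many numbers determined by the formula (Theorem 3.3). For fixed coefficients, a corresponding result holds for Wolfe searches that try the unit step first (Theorem 3.4).
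* These numbers are attained (Theorems 4.1 and 4.4). For the two-step methods, with only the curvature safeguard, they are attained after the standard initial BFGS iteration.
* No second-order accurate formula with fixed coefficients is superlinear, with unit steps and only a positivity safeguard, on all smooth uniformly convex functions from all starting values (Corollary 4.6).

We are not aware of an earlier classification of these rates. Nocedal and Yuan [17] showed that Oren–Luenberger scaling can destroy superlinear convergence with unit steps, but the effect found here occurs without scaling. Liu, Li and Wen [14] constructed BFGS runs of Q-order one, which are still superlinear. Gao and Goldfarb [11] and Kumada, Marumo and Takeda [13] obtain superlinear rates with other curvature pairs, using products with the Hessian. The ideas of parasitic roots and order barriers come from Dahlquist's theory of linear multistep methods [5].

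Section 2 describes the methods. Section 3 determines the possible rates, Sect. 4 constructs runs that attain them, and Sect. 5 concludes.

## 2. Scaled Multi-Step BFGS Methods and Their Parasitic Roots

An $m$-step method uses the pair

$$r_k=\sum_{j=0}^{m-1}c_{k,j}s_{k-j},\qquad w_k=\sum_{j=0}^{m-1}c_{k,j}y_{k-j},\qquad c_{k,0}=1,\tag{2.1}$$

in the update

$$B_{k+1}=\lambda_k\left(B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}\right)+\frac{w_kw_k^T}{w_k^Tr_k}.\tag{2.2}$$

We allow any scaling factor with

$$\min(1,1/b_k)\le\lambda_k\le1,\qquad b_k=\frac{r_k^TB_kr_k}{w_k^Tr_k}.\tag{2.3}$$

The endpoints are the scaling analyzed in [3] and the unscaled update. Recall that $\det B_{k+1}=\lambda_k^{n-1}b_k^{-1}\det B_k$.

**Algorithm 2.1.** *Given starting values $x_0,\dots,x_{m-1}$, a positive definite $B_{m-1}$ and $\nu\in[0,\frac12]$, repeat for $k=m-1,m,\dots$ while $g_k\ne0$:*

1. *Choose $\alpha_k>0$ and compute $x_{k+1}$ by (1.1).*
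2. *Form the pair (2.1). If it is undefined, or if $r_k^Tw_k\le\nu\|r_k\|\|w_k\|$, replace it by $(s_k,y_k)$.*
3. *Compute $B_{k+1}$ by (2.2) and (2.3).*

The value used in [3] is $\nu=10^{-4}$. A *run* always means an infinite sequence generated by this algorithm. The starting values may be prescribed, or generated from $(x_0,B_0)$ by (1.1). In a *frozen start*, $B_k=B_0$ for $k\le m-1$. In the *standard start* for $m=2$, iteration $0$ uses (2.2) with $(s_0,y_0)$.

**The method F2.** This is the two-step method of [8] whose nodes are given in [3, (2.6)–(2.9)]. They are $t_2=0$ and the negative numbers $t_1,t_0$ with

$$t_1^2=-\alpha_ks_k^Tg_k,\qquad t_0^2=t_1^2+2s_k^Ty_{k-1}+s_{k-1}^Ty_{k-1}.$$

With $\delta_k=(t_2-t_1)/(t_1-t_0)$, the method uses $r_k=s_k-\gamma_ks_{k-1}$, where

$$\gamma_k=\frac{\delta_k^2}{1+2\delta_k}=\frac{t_1^2}{t_0^2-t_1^2}=\frac{-\alpha_ks_k^Tg_k}{2s_k^Ty_{k-1}+s_{k-1}^Ty_{k-1}}.\tag{2.4}$$

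**Fixed coefficients.** Suppose that $c_{k,j}=c_j$, with $c_{m-1}\ne0$. Define

$$\pi(z)=\sum_{j=0}^{m-1}c_jz^{m-1-j},\qquad \rho(z)=(z-1)\pi(z)=\sum_{j=0}^m\rho_jz^j.$$

Then $\rho_0\neq0$ and

$$r_k=\sum_{j=0}^m\rho_jx_{k-m+1+j},\qquad w_k=\sum_{j=0}^m\rho_jg_{k-m+1+j}.\tag{2.5}$$

We call the roots of $\pi$ the *parasitic roots*. They are all nonzero.

The formula is *second-order accurate* if $\pi(1)\ne0$ and $r_k=h\pi(1)x'(0)+O(h^3)$ whenever $x_{k+1-j}=x(-jh)$ for a smooth curve $x(\cdot)$. By Taylor expansion, the second requirement means

$$\sum_jc_j\left(j+\tfrac12\right)=0.\tag{2.6}$$

The *unit-spaced* method [9] differentiates the interpolating polynomial on equally spaced nodes. Its vector $r_k$ is proportional to $\sum_{j=1}^m\nabla^{j-1}s_k/j$, where $\nabla$ denotes the backward difference. It is second-order accurate for $m\ge2$. For $m=2$ it gives $r_k=s_k-\frac13s_{k-1}$.

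**Lemma 2.2.**

(a) *Every second-order accurate formula has a parasitic root $\zeta$ with $\operatorname{Re}\frac{\zeta}{1-\zeta}>0$. Such a root satisfies $|\zeta|<1$.*

(b) *All parasitic roots of the unit-spaced formula satisfy $|\frac{\zeta}{1-\zeta}|<1$. If $m$ is odd, none is real. If $m$ is even, exactly one is real. It lies in $(0,\frac12)$, and we denote it by $\zeta_m$.*

*Proof.* (a) We have $\sum_jc_ju^j=\prod_i(1-\zeta_iu)$. Taking the logarithmic derivative at $u=1$ and using (2.6) gives

$$\sum_i\frac{\zeta_i}{1-\zeta_i}=\frac12.$$

Some term has positive real part. For that root $|\zeta|^2<\operatorname{Re}\zeta$, so $|\zeta|<1$.

(b) The roots are $\zeta=1/(1-v)$, where $v$ is a zero of $p(v)=\sum_{j=1}^mv^{j-1}/j$, and $\zeta/(1-\zeta)=-1/v$. The coefficients of $p$ are positive and strictly decreasing, so $|v|>1$ by the Eneström–Kakeya theorem.

Moreover, $(vp(v))'=1+v+\dots+v^{m-1}$. For odd $m$ this is positive on $\mathbb R$, so $p$ has no real zero. For even $m$ it changes sign only at $-1$, so $p$ has exactly one real zero, which is less than $-1$. □

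## 3. Convergence Analysis

The results of this section hold for arbitrary starting values. We study

$$Q_k=\frac{\|x_{k+1}-x^*\|_G}{\|x_k-x^*\|_G},\qquad \|x\|_G^2=x^TGx.$$

Thus Q-superlinear convergence means $Q_k\to0$. For the pair and coefficients actually used at iteration $k$, put

$$\varepsilon_k=\frac{\|w_k-Gr_k\|}{\|r_k\|},\qquad \kappa_k=\frac{\|r_k\|}{\sum_j|c_{k,j}|\,\|s_{k-j}\|}.$$

**Assumption 3.1.** *Either $f$ is quadratic, or $x_k\to x^*$ and $\sum_k\varepsilon_k<\infty$.*

For a quadratic, $\varepsilon_k=0$ and convergence is not assumed. For a Lipschitz continuous Hessian,

$$\varepsilon_k\le C\kappa_k^{-1}\max_{0\le j\le m}\|x_{k+1-j}-x^*\|.$$

The assumption then holds, for instance, if $\sum_k\|x_k-x^*\|<\infty$ and $\inf_k\kappa_k>0$.

The iteration, the update, (1.2) and (2.4) are invariant under affine changes of variables. In the proofs we therefore take $x^*=0$ and $G=I$. We write $E_k=I-B_k^{-1}$.

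The first lemma uses the potential of Byrd and Nocedal [4]. Restricted scalings were analyzed by Al-Baali [1]. Here the range (2.3) alone forces $\sum_k|\ln\lambda_k|<\infty$.

**Lemma 3.2.** *Under Assumption 3.1, the matrices $B_k$ and $B_k^{-1}$ are bounded, and*

$$E_kr_k=o(\|r_k\|),\qquad E_{k+1}-E_k\to0.\tag{3.1}$$

*Proof.* Rescale the pair so that $\|r_k\|=1$, and take $k$ so large that $\varepsilon_k\le\frac12$. The last term of (2.2) is $r_kr_k^T+O(\varepsilon_k)$. Let $S_k$ be the matrix in parentheses in (2.2), and put $\Lambda_k=\max(1,\|B_k\|)$. Since

$$x^TS_kx=\min_t\,(x-tr_k)^TB_k(x-tr_k),$$

we have $0\preceq S_k\preceq\Lambda_k(I-r_kr_k^T)$. Hence $\Lambda_{k+1}\le\max(\lambda_k\Lambda_k,1)+O(\varepsilon_k)$.

Also $b_k\le\Lambda_k/(1-\varepsilon_k)$, so (2.3) gives $\lambda_k\Lambda_k\ge1-\varepsilon_k$. Therefore

$$1\le\Lambda_{k+1}\le\lambda_k\Lambda_k(1+C\varepsilon_k).$$

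It follows that $\Lambda_k$ is bounded and $\sum_k|\ln\lambda_k|<\infty$.

Let $\psi(B)=\operatorname{tr}B-\ln\det B\ge n$ and $\beta_k=r_k^TB_kr_k$. Taking the trace and determinant in (2.2) gives

$$\psi(B_{k+1})\le\psi(B_k)-(\beta_k-1-\ln\beta_k)-\frac{\|B_kr_k-\beta_kr_k\|^2}{\beta_k}+C\varepsilon_k+(n-1)|\ln\lambda_k|.$$

Thus $\psi(B_k)$ is bounded, which bounds $B_k^{-1}$. The two subtracted terms are nonnegative and summable, so $B_kr_k-r_k\to0$. Since $\lambda_k\to1$, (2.2) now gives $B_{k+1}-B_k\to0$. These two limits imply (3.1). □

**Theorem 3.3.** *Let a run satisfy Assumption 3.1, with $\alpha_k=1$ for all large $k$. Then $Q=\lim_kQ_k$ exists in each of the following cases.*

(a) *For fixed coefficients, $Q=0$ or $Q=|\zeta|$ for a real parasitic root $\zeta<1$.*

(b) *For F2, $Q=0$ or $Q=1/\sqrt2$.*

(c) *For arbitrary coefficients with $\inf_k\kappa_k>0$, we have $Q=0$.*

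(d) *For arbitrary coefficients, if at least one of any two consecutive iterations uses $(s_k,y_k)$, then $Q=0$.*

*The conclusions remain true under any additional rule for replacing the pair by $(s_k,y_k)$.*

*Proof.* For large $k$ we have $x_{k+1}=E_kx_k+o(\|x_k\|)$, so $Q_k$ is bounded. By the symmetry of $E_k$ and (3.1),

$$\|x_{k+1}\|^2=x_k^TE_kx_{k+1}+o(\|x_k\|\|x_{k+1}\|)=x_k^Tx_{k+2}+o(\|x_k\|\|x_{k+1}\|).$$

The Cauchy–Schwarz inequality gives

$$Q_k\le Q_{k+1}+o(1).\tag{3.2}$$

Let $T$ be the finite, possibly empty, set of nonzero values allowed in the statement. We claim that

$$\text{if }Q_k\to t>0\text{ and }Q_{k+1}\to t\text{ along a subsequence, then }t\in T.\tag{3.3}$$

Pass to a further subsequence on which $E_k\to E$ and $x_k/\|x_k\|\to\xi$. By Lemma 3.2, $E\prec I$, and $x_{k+j}/\|x_k\|\to E^j\xi$ for each fixed $j\ge0$. Thus $\xi^TE^2\xi=t^2=\|E^2\xi\|$, which implies $E^2\xi=t^2\xi$.

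Fix $l\in\{m-1,m\}$. Divide the coefficients used at iteration $k+l$ by the sum of their absolute values. Along a further subsequence they converge to numbers $\bar c_j$, not all zero. Put $p(z)=\sum_j\bar c_jz^{m-1-j}$. With this normalization,

$$\frac{r_{k+l}}{\|x_k\|}\longrightarrow p(E)E^{l-m+1}(E-I)\xi.$$

By (3.1), $E$ annihilates this limit. Both $E$ and $E-I$ are invertible on $\ker(E^2-t^2I)$, so

$$p(E)\xi=0.\tag{3.4}$$

In particular $p(z)\ne z^{m-1}$. Hence iteration $k+l$ uses the single-step pair only finitely often along our subsequence. Since this holds for both values of $l$, case (d) is impossible.

Equation (3.4) also gives $r_{k+l}/\|x_k\|\to0$, whereas each $s_{k+l-j}/\|x_k\|$ has a nonzero limit. Thus $\kappa_{k+l}\to0$, and case (c) is impossible.

In case (a), $p$ is a multiple of $\pi$. The vector $\xi$ has a nonzero component in an eigenspace of $E$ with eigenvalue $\zeta\in\{t,-t\}$. Then $\zeta<1$, and $\pi(\zeta)=0$ by (3.4).

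In case (b), $p$ has degree at most one, so (3.4) gives $E\xi=\zeta\xi$ with $\zeta=\pm t$. At iteration $k+1$, the numerator and denominator of the last fraction in (2.4), divided by $\|x_k\|^2$, tend respectively to

$$\zeta^2(1-\zeta)\neq0\qquad\text{and}\qquad(1-\zeta)^2(1+2\zeta).$$

Hence $p(z)$ is proportional to $(1-\zeta)(1+2\zeta)z-\zeta^2$. The equation $p(\zeta)=0$ reduces to $2\zeta^2=1$. This proves (3.3).

Suppose that $\liminf Q_k<\limsup Q_k$, and choose $t\notin T$ strictly between them. Then $Q_k\ge t>Q_{k+1}$ for infinitely many $k$. By (3.2), both quotients tend to $t$ along these indices, contradicting (3.3). So the limit exists, and (3.3) shows that it belongs to $T\cup\{0\}$. □

In [3], alternation is introduced to make the formula for $t_0$ exact. Part (d) shows that it also removes the parasitic rate.

For fixed coefficients, the assumption of unit steps can be dropped if complex roots are admitted. We use the following form of Perron's theorem [18]. *If $U_{i+1}=(A+\Delta_i)U_i$, where $\Delta_i\to0$ and no $U_i$ is zero, then $\lim_i\|U_i\|^{1/i}$ exists and is the modulus of an eigenvalue of $A$.*

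**Theorem 3.4.** *Let $f$ be quadratic, let the coefficients be fixed, and suppose that $\nu<2\sqrt{\operatorname{cond}G}/(1+\operatorname{cond}G)$. Let the steps satisfy (1.2), with $\alpha_k=1$ whenever that value is acceptable. Then every run either converges Q-superlinearly or satisfies*

$$\lim_k\|x_k-x^*\|^{1/k}=|\zeta|<1$$

*for a real or complex parasitic root $\zeta$.*

*Proof.* By Lemma 3.2, the matrices $B_k$ have bounded condition numbers. The standard estimate for Wolfe steps [16, Sect. 3.2] then gives $\sup_{k\ge m-1}Q_k<1$.

Put $u_k=E_kx_k$, the point produced by a unit step. This step satisfies (1.2) when $\|u_k\|/\|x_k\|$ is below some constant $c>0$. So either $x_{k+1}=u_k$ or $\|u_k\|\ge c\|x_k\|$. In both cases,

$$\|x_{k+1}\|\le C\|u_k\|\le C'\|x_k\|.\tag{3.5}$$

By the Kantorovich inequality, the multi-step pair is replaced only when the vector $r_k$ in (2.5) is zero. Thus that vector always satisfies $\|E_kr_k\|\le o(1)\|r_k\|$. Since $E_{k+1}-E_k\to0$, it follows that

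$$\sum_{j=0}^m\rho_ju_{i+j}=o(\|x_i\|)=o(\|u_{i-1}\|).\tag{3.6}$$

Apply Perron's theorem to $U_i=(u_{i-1},\dots,u_{i+m-1})$ and the block companion matrix of $z\rho(z)$. By (3.5), $\lim_k\|x_k\|^{1/k}$ exists. It is less than one, so it is zero or the modulus of a parasitic root.

Suppose it is zero, and put $V_i=(u_i,\dots,u_{i+m-1})$. The companion matrix of $\rho$ is invertible, so (3.6) gives

$$\|V_{i+1}\|\ge a\|V_i\|-o(\|V_{i-1}\|)$$

with $a>0$. If $\|V_i\|/\|V_{i-1}\|$ had a positive upper limit, induction from a suitable large index would give $\|V_{i+1}\|\ge\frac a2\|V_i\|$ from then on. This is impossible. Hence $\|V_i\|=o(\|V_{i-1}\|)$. Since $\|V_{i-1}\|\le\|u_{i-1}\|+\|V_i\|$, we obtain $u_i=o(\|u_{i-1}\|)$.

If the unit step is accepted at a sufficiently large index $i-1$, then $x_i=u_{i-1}$, so it is accepted at $i$ and at every later index. Otherwise $\|u_i\|$ is comparable to $\|x_i\|$ for all large $i$. In either case $Q_i\to0$. □

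With fixed coefficients, even the superlinear runs can be slower than BFGS, because the oldest step dominates $r_k$. In one variable this is an elementary calculation.

**Proposition 3.5.** *Let $n=1$, $f\in C^3$ and $f'''(x^*)\ne0$. Every Q-superlinear run with fixed coefficients and unit steps has R-order equal to the positive root of $t^{m+1}=t^m+1$.*

*Proof.* Write $f'(x)=x+ax^2+o(x^2)$ with $a\ne0$. By (2.5), $r_{k-1}\sim\rho_0x_{k-m}$ and $w_{k-1}-r_{k-1}\sim\rho_0ax_{k-m}^2$. So the pair is eventually accepted, $B_k-1\sim ax_{k-m}$, and $x_{k+1}\sim ax_kx_{k-m}$.

Thus $L_k=-\ln|ax_k|\to\infty$ satisfies $L_{k+1}=L_k+L_{k-m}+o(1)$. Comparing $L_k\pm1$ with the exact recurrence shows that $L_k^{1/k}$ tends to the stated root. □

For $m=1,2,3$, these orders are approximately $1.618$, $1.466$ and $1.380$.

## 4. Runs That Attain the Parasitic Rates

All runs in this section use unit steps. Put

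$$\theta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}.$$

On a quadratic, a descent step satisfies (1.2) exactly when

$$|\theta_k|\le\sigma_1\qquad\text{and}\qquad\theta_k\ge2\sigma_0-1.\tag{4.1}$$

**Theorem 4.1.** *Let $\zeta<1$ be a real parasitic root of a formula with fixed coefficients, and let $f(x)=\frac12\|x\|^2$ on $\mathbb R^3$. There is a run with a frozen start such that $x_{k+1}=\zeta x_k+o(\|x_k\|)$. It is the same for every scaling (2.3), and all $\theta_k$ can be made arbitrarily close to $\zeta$.*

*Proof.* Take $x_0=(1,1,1)$ and $E_0=\operatorname{diag}(\zeta,-\epsilon,-2\epsilon)$, where $0<2\epsilon<|\zeta|$. Write $z_k\in\mathbb R^2$ for the last two coordinates of $x_k$.

As long as the vectors (2.5) are nonzero, the following statements hold by induction. The first coordinate of $x_k$ is $\zeta^k$, and that of $r_k=w_k$ is zero. The matrix $E_k$ has the form $\zeta\oplus\epsilon F_k$ with $-2I\preceq F_k\preceq0$. Hence $b_k\le1$ and $\lambda_k=1$. The update is $F_{k+1}=P_kF_kP_k$, where $P_k$ projects the plane onto the line orthogonal to $r_k$.

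In particular, $\|z_{k+1}\|\le2\epsilon\|z_k\|$. For all sufficiently small $\epsilon$, (2.5) therefore gives $r_k\ne0$ whenever $z_{k-m+1}\ne0$. It remains to choose $\epsilon$ so that no $z_k$ vanishes.

As $\epsilon\to0$, the recursion for $z_k/\epsilon^k$ and $F_k$ tends to the following one:

* $\bar z_0=(1,1)$ and $\bar z_{k+1}=\bar F_k\bar z_k$.
* $\bar F_k=-\operatorname{diag}(1,2)$ for $k<m$.
* $\bar F_k=(v_k^T\bar F_{k-1}v_k)v_kv_k^T$ for $k\ge m$, where $v_k$ is a unit vector orthogonal to $\bar z_{k-m}$.

We claim that $\bar z_k^T\bar z_{k+1}\ne0$ for all $k$, so that this recursion is well defined. For $k<m$ this follows from definiteness. For $k=m$ it holds because $\bar F_m\ne0$ and $\bar z_m=\pm(1,2^m)$ is not parallel to $\bar z_0$.

For $k>m$, the induction hypothesis gives $\bar z_{k-m-1}^T\bar z_{k-m}\ne0$, and hence $v_{k-1}^Tv_k\ne0$. Thus $\bar F_k\ne0$. Since $\bar z_k$ is a nonzero multiple of $v_{k-1}$, the claim follows.

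Consequently each $z_k$ is a rational function of $\epsilon$ that is not identically zero. All but countably many small $\epsilon$ give the required run. Finally, multiplying $z_0$ by a small constant multiplies every $z_k$ by that constant and makes all $\theta_k$ close to $\zeta$. □

Theorems 3.3 and 4.1 and Lemma 2.2 give an exact criterion.

**Corollary 4.2.** *Consider a formula with fixed coefficients and unit steps. All its runs on strictly convex quadratics, from all starting values, converge Q-superlinearly if and only if it has no real parasitic root less than one.*

*For the unit-spaced method, this holds if and only if $m$ is odd. For even $m$, all such runs converge, $Q\in\{0,\zeta_m\}$, and the value $\zeta_m$ occurs.*

The preceding construction does not apply to F2, because $\gamma_k$ depends on all coordinates. It also does not survive an initial BFGS update. We overcome both difficulties with a planar orbit. Its existence follows from the Lyapunov–Perron construction of a stable manifold.

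**Lemma 4.3.** *Let $\Phi(t,z)=(t\,a(t,z),\Psi(t,z))$ be smooth near a fixed point $(0,z^*)\in\mathbb R\times\mathbb R^d$, with $0<|a(0,z^*)|<1$. Then some orbit converges to $(0,z^*)$ and has $t_k\ne0$ for all $k$.*

*Proof.* Move the fixed point to the origin and write $\Phi(X)=JX+R(X)$, with $DR(0)=0$. Choose $\mu\in(|a(0,z^*)|,1)$ that is not the modulus of an eigenvalue of $J$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\mu$. For small $v\in\operatorname{range}P_-$, consider

$$X_k=J^kv+\sum_{j<k}J^{k-1-j}P_-R(X_j)-\sum_{j\ge k}J^{k-1-j}P_+R(X_j),$$

where negative powers are taken on $\operatorname{range}P_+$. The right side is a contraction on a small ball for the norm $\sup_k\mu^{-k}\|X_k\|$. Its fixed point is an orbit with $X_0=v+o(\|v\|)$.

The coordinate $t$ is a left eigenvector of $J$ with eigenvalue $a(0,z^*)$. It vanishes on $\operatorname{range}P_+$, and hence not on $\operatorname{range}P_-$. So $v$ can be chosen with $t_0\ne0$. Since $a\neq0$ near the fixed point, every $t_k$ is nonzero. □

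**Theorem 4.4.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, and use either $\lambda_k\equiv1$ or $\lambda_k=\min(1,1/b_k)$. Put $\zeta=\frac13$ for the unit-spaced two-step method and $\zeta=1/\sqrt2$ for F2. There is a run with the standard start that uses the two-step pair for every $k\ge1$ and satisfies*

$$x_{k+1}=\zeta x_k+o(\|x_k\|).$$

*All its steps satisfy (1.2) strictly, provided for F2 that $\sigma_0\le\frac16$ and $\sigma_1>1/\sqrt2$.*

These conditions include the values $\sigma_0=10^{-4}$ and $\sigma_1=0.9$ used in [3].

*Proof.* **Reduction.** We reduce the iteration to an eigenvalue and angles, as Powell [20] did for BFGS. After an update, $E_k=e_kv_kv_k^T$, where $v_k$ is a unit vector orthogonal to $r_{k-1}$. Let $\tau_k$ be the tangent of the oriented angle from $x_k$ to $v_k$. Identifying $\mathbb R^2$ with $\mathbb C$, we have

$$\frac{x_k}{x_{k+1}}=\frac{1-i\tau_k}{e_k}.\tag{4.2}$$

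The update gives

$$1-e_{k+1}=\frac1{\lambda_k}\left(1-\frac{e_k}{1+\tau_{k+1}^2}\right),\qquad b_k=1+\frac{e_k}{1-e_k}\frac{\tau_{k+1}^2}{1+\tau_{k+1}^2}.$$

Near $(e_k,\tau_{k+1})=(\zeta,0)$, this is an analytic relation

$$e_{k+1}=e_k-\chi e_k\tau_{k+1}^2+O(\tau_{k+1}^4),\tag{4.3}$$

with $\chi=1$ without scaling and $\chi=2$ with scaling.

The state $(e_k,\tau_{k-1},\tau_k)$ determines $e_{k-1}$ through (4.3). It therefore determines the last three points up to rotation and scale. Normalize so that $v_k=(1,0)$ and $x_k=(1,-\tau_k)$. Then

$$s_k=(e_k-1,\tau_k),\qquad s_{k-1}=\left(1-\frac{1-\tau_k\tau_{k-1}}{e_{k-1}},\ \frac{\tau_k+\tau_{k-1}}{e_{k-1}}-\tau_k\right).\tag{4.4}$$

**An invariant orbit.** Introduce variables $(t,q,M)$ by

$$\tau_{k-1}=t,\qquad\tau_k=qt,\qquad e_k=\zeta+Mq^2t^2.$$

Then $e_{k-1}=\zeta+(M+\chi\zeta)q^2t^2+O(t^4)$. For both methods $\gamma_k=\zeta+O(t^2)$, and (4.4) gives

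$$r_k=\big(Nt^2+O(t^4),\ -(1-\zeta q)t+O(t^3)\big).\tag{4.5}$$

For unit spacing, substitution yields

$$N=-(2M+\chi)q^2-q.\tag{4.6}$$

For F2, write $s_k=(-S,\tau_k)$ and $s_{k-1}=(-T,U)$. By (2.4), the first component of $r_k$ is

$$-S+\frac{S+\tau_k^2}{2S+T+(2\tau_kU+U^2)/T}.$$

Since $2\zeta^2=1$, we have $S/T=\zeta+O(t^2)$ and

$$2S+T=1-\big((4M+2\chi\zeta)q^2+2\zeta q\big)t^2+O(t^4),$$

$$2\tau_kU+U^2=\big(2(1+q)^2-q^2\big)t^2+O(t^4).$$

Therefore

$$N=(1+\zeta)q^2+(1-\zeta)\big((4M+2\chi\zeta)q^2+2\zeta q\big)-2\zeta(1+q)^2.\tag{4.7}$$

The next angle is determined by $r_k\perp(1,\tau_{k+1})$. By (4.3) and (4.5), one iteration is the map

$$t_+=qt,\qquad q_+=\frac{N}{q(1-\zeta q)}+O(t^2),\qquad M_+=\frac M{q_+^2}-\chi\zeta+O(t^2).$$

It extends analytically to $t=0$ wherever $q(1-\zeta q)N\ne0$. A point $(0,q,M)$ with $0<|q|<1$ is fixed if

$$M=\frac{\chi\zeta q^2}{1-q^2},\qquad N=q^2(1-\zeta q).\tag{4.8}$$

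Substitute the first equation into the second. For unit spacing, we must solve

$$1+(2M+\chi)q+q(1-q/3)=0.$$

The left side equals $1$ at $q=0$ and tends to $-\infty$ as $q\downarrow-1$. So there is a solution $q^*\in(-1,0)$.

For F2, (4.7) gives $N<0.43+0.56-3.18<0$ at $q=\frac12$, while $N\to+\infty$ as $q\uparrow1$. So there is a solution $q^*\in(\frac12,1)$.

Lemma 4.3 now supplies an orbit with

$$0\ne\tau_k\to0,\qquad\tau_{k+1}/\tau_k\to q^*,\qquad e_k\to\zeta.$$

By (4.2), $x_{k+1}/x_k\to\zeta$ and $\theta_k\to\zeta$. By (4.5), $w_k=r_k\ne0$, so each pair passes the curvature test. For F2 we also have $t_0^2>t_1^2>0$, so its nodes are well defined.

**The standard start.** Discard a long initial part of the orbit and renumber the rest from $k=1$. Normalize so that $v_1=(1,0)$ and $x_1=(1,-\tau_1)$. We choose a new point $x_0=x_1-s_0$, where $s_0=(0,K)$.

The update at $k=1$ depends only on the direction of $r_1=s_1-\gamma_1s_0$, which is nonzero. It therefore agrees with the orbit if $r_1\perp(1,\tau_2)$, that is, if

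$$\gamma_1K=\tau_1-\frac{1-e_1}{\tau_2}.\tag{4.9}$$

Later iterations do not involve $x_0$. For the new step,

$$g_0^Ts_0=-K(K+\tau_1),\qquad\theta_0=\frac{\tau_1}{K+\tau_1}.$$

Consider what happens as more of the orbit is discarded. For unit spacing, $\gamma_1=\frac13$, so (4.9) gives $|K|\to\infty$ and $\theta_0\to0$.

For F2, $\gamma_1K=(1-e_1+\tau_1^2)/(2\tau_1+K)$. Solving (4.9) gives $K=-(2+q^*+o(1))\tau_1$, so

$$\theta_0\to-\frac1{1+q^*}\in\left(-\frac23,-\frac12\right).$$

Here $t_0^2-t_1^2=K(2\tau_1+K)>0$ at $k=1$. In both cases $g_0^Ts_0<0$, and (4.1) holds strictly at every step once enough of the orbit has been discarded.

Finally, take

$$B_0=\frac{g_0g_0^T}{-g_0^Ts_0}+c\,v_1v_1^T,\qquad c>0.$$

This matrix is positive definite and satisfies $B_0s_0=-g_0$. The numbers $b_0$ and $\lambda_0$ do not depend on $c$. The single-step update produces $\operatorname{diag}(\lambda_0c,1)$, which is the required $B_1$ when $c=1/(\lambda_0(1-e_1))$. □

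Finitely many iterations of these runs depend continuously on $(x_0,B_0)$. Consequently no bound $\|x_k\|\le\eta_k^{\,k}\|x_0\|$ with $\eta_k\to0$ can hold uniformly for almost all starts near the constructed one. BFGS does satisfy bounds of this kind [12].

Implementations often impose $|\delta_k|\le\delta_{\max}$ as well. In the F2 run, $\delta_k\to\zeta+\sqrt{\zeta^2+\zeta}<2$, but $\delta_1$ is large. With a bound $\delta_{\max}\ge2$, our proof therefore gives a linear run from prescribed starting values, rather than from the standard start.

By Theorem 3.3, nonreal roots cannot set the rate of a unit-step run on a quadratic. They can do so after an arbitrarily small smooth perturbation. The idea of prescribing a rotating orbit and then interpolating it is familiar from the counterexamples of Dai [6] and Mascarenhas [15].

**Theorem 4.5.** *Let $\zeta$ be a nonreal parasitic root with $|\zeta|<1$, and let $\nu<\cos\arg(1-\zeta)$. For every small $\epsilon>0$, there are a function $f\in C^\infty(\mathbb R^2)$ and a run from prescribed starting values such that, uniformly in $x$ and $k$,*

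$$x^*=0,\qquad\nabla^2f(x)=I+O(\epsilon),\qquad x_k=\zeta^k(1+O(\epsilon)),\qquad g_k=\zeta^k(1+O(\epsilon)).$$

*Moreover, $Q_k\to|\zeta|$, and the run is the same for every scaling (2.3).*

*Proof.* For $s,g\in\mathbb C=\mathbb R^2$ with $g^Ts<0$, define

$$\mathcal B(s,g)=\frac{gg^T+d\,(is)(is)^T}{-g^Ts},\qquad d=|1-\zeta|^{-2}.$$

This matrix is positive definite, maps $s$ to $-g$, and has determinant $d$. Multiplying both arguments by a nonzero complex number conjugates it by the corresponding rotation. We seek

$$x_k=\zeta^k+\epsilon a_k,\qquad g_k=\zeta^k+\epsilon h_k,\qquad B_k=\mathcal B(s_k,g_k).$$

Then (1.1) holds automatically with $\alpha_k=1$.

When $\epsilon=0$, the matrix $B_0$ is not scalar, and $B_1$ is its conjugate by a rotation other than $\pm I$. Thus $B_1-B_0$ is nonzero and traceless, and hence indefinite. For symmetric $D$ near this matrix, there is a smooth choice of a unit vector $e(D)$ with $e(D)^TDe(D)=0$.

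Use the sequence norm

$$\|(a,h)\|=\sup_k\mu^{-k^2}(|a_k|+|h_k|),\qquad0<\mu<|\zeta|.$$

The forward shift has norm $\mu$. Since $\rho_0\neq0$, a Neumann series shows that $\rho(\text{shift})$ is invertible when $\mu$ is small. Fix such a $\mu$.

On any fixed ball of sequences, the vector $\zeta^{-k}(x_k,x_{k+1},x_{k+2},g_k,g_{k+1})$ is within $O(\epsilon)$ of a constant, uniformly in $k$. Rotating through $-k\arg\zeta$, applying $e(\cdot)$ and rotating back therefore defines unit vectors $n_k$ with

$$n_k^T(B_{k+1}-B_k)n_k=0.$$

The pairs $(n_k,B_{k+1}n_k)$ are bounded by a constant independent of the ball when $\epsilon$ is small. As functions of $(a,h)$, they have Lipschitz constants $O(\epsilon)$, uniformly in $k$. The contraction principle thus solves

$$\sum_{j=0}^m\rho_j(a_{l+j},h_{l+j})=\mu^{l^2}(n_k,B_{k+1}n_k),\qquad k=l+m-1,\quad l\ge0.$$

Since $\rho(\zeta)=0$, (2.5) gives

$$r_k=\epsilon\mu^{l^2}n_k\ne0,\qquad w_k=B_{k+1}r_k.$$

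Hence $b_k=1$ and $\lambda_k=1$. The matrix produced by (2.2) has the same determinant as $B_{k+1}$ and the same action on $r_k$. These data determine a positive definite $2\times2$ matrix, so the two matrices coincide.

By the Kantorovich inequality,

$$\frac{r_k^Tw_k}{\|r_k\|\|w_k\|}\ge\frac{2\sqrt d}{\operatorname{tr}B_{k+1}}=\cos\arg(1-\zeta)+O(\epsilon)>\nu.$$

Thus every pair is accepted.

It remains to construct $f$. Let $\phi$ be smooth, supported in the unit disc and equal to one near zero. For a small constant $c>0$, the discs with centers $x_k$ and radii $c|\zeta|^k$ are disjoint and avoid the origin. Put

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge0}\phi\left(\frac{x-x_k}{c|\zeta|^k}\right)(g_k-x_k)^T(x-x_k).$$

Derivatives of order $p$ of the $k$th term are $O(\epsilon\mu^{k^2}|\zeta|^{k(1-p)})$, which is summable for every $p$. Thus $f\in C^\infty$ and $\nabla^2f=I+O(\epsilon)$. Also $\nabla f(x_k)=g_k$, $\nabla f(0)=0$ and $G=I$. Finally, $x_k/\zeta^k\to1$, so $Q_k\to|\zeta|$. □

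**Corollary 4.6 (Order barrier).** *Consider a second-order accurate formula with fixed coefficients, unit steps, $\nu=0$ and any scaling (2.3). There are a uniformly convex $C^\infty$ function of at most three variables and starting values for which $Q_k$ tends to a number in $(0,1)$.*

*For the unit-spaced method with any $m\ge2$, this holds for every $\nu\in[0,\frac12]$, and all steps can be made to satisfy (1.2) for any given $0<\sigma_0<\frac12<\sigma_1<1$.*

*Proof.* Take the root $\zeta$ from Lemma 2.2(a). Apply Theorem 4.1 if it is real and Theorem 4.5 otherwise.

For unit spacing, $z=\zeta/(1-\zeta)$ satisfies $\operatorname{Re}z>0$ and $|z|<1$. Since $1-\zeta=1/(1+z)$, we have $\cos\arg(1-\zeta)>1/\sqrt2>\nu$. For the sequence $\zeta^k$ on $\frac12\|x\|^2$,

$$\theta_k=\frac{\operatorname{Re}\zeta-|\zeta|^2}{1-\operatorname{Re}\zeta}=\frac{\operatorname{Re}z}{1+\operatorname{Re}z}\in\left(0,\tfrac12\right).$$

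So this sequence satisfies (1.2) with a fixed relative margin. The constructed runs and their function values can be taken arbitrarily close to it in relative terms, so they satisfy (1.2) too. □

## 5. Conclusion

A more accurate secant equation can cost the BFGS method its superlinear convergence. On quadratics with unit steps, the possible linear rates depend only on the formula: they are $\frac13$ for the unit-spaced two-step method and $1/\sqrt2$ for F2. For fixed coefficients, second-order accuracy itself forces a parasitic root inside the unit disc.

The one-sided scaling of [3] does not remove these rates. Under Assumption 3.1 and with unit steps eventually taken, alternation with single-step updates does remove them, and so does a lower bound on $\kappa_k$.

The linear runs constructed here are special, and we have not determined the measure of the set of starts that produce them. We have also not shown that they are reachable from the standard start when $\delta_k$ is bounded, or from lower-order starting updates when $m\ge3$.

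## References

[1] Al-Baali, M.: Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. Comput. Optim. Appl. **9**, 191–203 (1998)

[2] Al-Baali, M.: Extra updates for the BFGS method. Optim. Methods Softw. **13**, 159–179 (2000)

[3] Biglari, F., Ebadian, A., Foroutan, M.: Global convergence property of scaled two-step BFGS method. Mediterr. J. Math. **15**, 11 (2018)

[4] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)

[5] Dahlquist, G.: Convergence and stability in the numerical integration of ordinary differential equations. Math. Scand. **4**, 33–53 (1956)

[6] Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)

[7] Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput. **28**, 549–560 (1974)

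[8] Ford, J.A., Moghrabi, I.A.: Alternative parameter choices for multi-step quasi-Newton methods. Optim. Methods Softw. **2**, 357–370 (1993)

[9] Ford, J.A., Moghrabi, I.A.: Multi-step quasi-Newton methods for optimization. J. Comput. Appl. Math. **50**, 305–323 (1994)

[10] Ford, J.A., Moghrabi, I.A.: Alternating multi-step quasi-Newton methods for unconstrained optimization. J. Comput. Appl. Math. **82**, 105–116 (1997)

[11] Gao, W., Goldfarb, D.: Block BFGS methods. arXiv:1609.00318

[12] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731

[13] Kumada, J., Marumo, N., Takeda, A.: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875

[14] Liu, B., Li, C., Wen, Z.: The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596

[15] Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. arXiv:1309.7922

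[16] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)

[17] Nocedal, J., Yuan, Y.: Analysis of a self-scaling quasi-Newton method. Math. Program. **61**, 19–37 (1993)

[18] Pituk, M.: More on Poincaré's and Perron's theorems for difference equations. J. Difference Equ. Appl. **8**, 201–216 (2002)

[19] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM–AMS Proceedings, vol. 9, pp. 53–72 (1976)

[20] Powell, M.J.D.: How bad are the BFGS and DFP methods when the objective function is quadratic? Math. Program. **34**, 34–47 (1986)
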